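# A Moore Bound for Distributed Hypothesis Testing by Belief Propagation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Belief propagation leads a sensor network to a common decision when the non-backtracking matrix of the network is primitive, but it weights the observations unequally. We ask how many centrally processed observations this decision is worth, assuming bidirectional links, two equally likely hypotheses and conditionally i.i.d. observations. Let $g$ be the girth, $\rho$ the spectral radius of that matrix, and $t=\lceil g/2\rceil$. We prove two guarantees: a) for a signal in Gaussian noise, the decision is worth at least the Moore bound for degree $\rho+1$ and girth $g$; b) for any pair of positive densities, it is worth more than $(\rho^t-1)/(\rho-1)$ observations in the sense of the Chernoff bound.**

**For $g\ge 11$ and $\rho^t\to\infty$ we construct networks of girth at least $g$, with arbitrarily many sensors, that attain b) up to a factor $1+o(1)$. For even $g$ they attain a) up to a factor $(1+o(1))(\rho+1)/2$. At fixed even girth, reducing this factor to a constant along a sequence $\rho\to\infty$ is equivalent to the girth conjecture of Erdős for infinitely many orders. Guarantee a) also strengthens the Alon–Hoory–Linial bound for irregular graphs.**

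## I. Introduction

A large sensor network is deployed in the expectation that more observations yield better decisions. Without a fusion center, this depends on how the message passing rule spreads influence among the sensors. A rule may produce unanimous agreement and still disregard nearly all of the data.

Such rules have been studied in the control, signal processing and information theory communities. One line of work designs the iteration or the topology so that the centralized decision is recovered [14], [20]. Another expresses learning rates and error exponents through the stationary vector of a stochastic mixing matrix [13], [15], [21]. For unmodified belief propagation, the influence of each sensor was identified by Alanyali, Venkatesh, Savas and Aeron [1]. When the non-backtracking matrix is primitive, the consensus is a weighted MAP decision whose weights come from the Perron vector. They also showed that a unique centralized MAP estimate is recovered on trees, on rings, and on primitive networks with equal weights. On an asymmetric example they found the bias to be unexpectedly small.

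In this paper we determine how much of this survives without symmetry. Since the algorithm is exact on trees, a natural parameter is the girth $g$, the length of a shortest cycle. The other parameter is the rate $\rho$ at which the log-messages grow. For binary tests with identical sensors and bidirectional links, we describe the consensus by two effective sample sizes. The first, $N_2$, gives the exact Gaussian error probability. The second, $N_\infty$, gives the best Chernoff bound that is valid for all observation models. With $t=\lceil g/2\rceil$, the results are as follows.

- $N_2$ is at least the Moore bound for degree $\rho+1$ and girth $g$, with equality only for Moore graphs (Theorem 4.1).
- The worst-case value of $N_\infty$ is $(1+o(1))\rho^t/(\rho-1)$ when $g\ge11$ and $\rho^t\to\infty$. It does not improve with the number of sensors (Theorems 4.2 and 4.3).
- In the same regime, the bound on $N_2$ for even $g$ is tight within a factor $(1+o(1))(\rho+1)/2$. It is therefore asymptotically exact if also $\rho\to1$. For fixed even $g$ and large $\rho$, a network within a constant factor of the bound must contain a graph of the kind conjectured by Erdős (Theorem 4.4).

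The closest earlier results bound the *number of vertices* $N$. Alon, Hoory and Linial [2] proved the Moore bound with the average degree in place of the degree; see also [3]. Hsieh, McKenzie, Mohanty and Paredes [12] proved $g\le 2\log_\rho N+O(1)$. Hoory [10] proved $N=\Omega(\rho^{g/2})$ for lifts of a fixed base graph. The adjacency spectral radius admits no bound of this kind [17]. Theorem 4.1 gives the exact Moore bound in terms of $\rho$, and gives it for the smaller quantity $N_2\le N$. Its proof adapts the convexity argument of [2] to the maximal entropy measure on walks [6], [18].

The weights of [1] are known in network science as non-backtracking centralities [16], and their localization on dense subgraphs was described in [19]. Girth is known to force delocalization of adjacency eigenvectors of regular graphs [5], [9]. Those results do not address the present question, since on a regular graph the weights are constant.

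Section II fixes the model. Section III recalls the algorithm and relates its error probability to $N_2$ and $N_\infty$. Section IV contains the bounds and the constructions.

## II. Setup

There are two equally likely hypotheses $H_1,H_2$ and a set $V$ of $N$ sensors. Under $H_i$ the observations $(X_v:v\in V)$ are i.i.d. with density $f_i$. Both densities are positive with respect to a common measure, which may be discrete. Define the log-likelihood ratios and the Chernoff information by
$$Z_v=\log\frac{f_1(X_v)}{f_2(X_v)},\qquad C=-\min_{0\le u\le1}\log\int f_1^uf_2^{1-u}.$$

The network is a finite simple graph $G$ with bidirectional links. The set $E$ contains both orientations of every link. An edge $e\in E$ has source $s(e)$, destination $d(e)$ and reverse $\bar e$. Degrees and cycles refer to the undirected graph. We call $G$ *admissible* if it is connected, has minimum degree at least two, and is not a ring.

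For $\rho>1$ and $g\ge3$ put
$$S_t=\sum_{j=0}^{t-1}\rho^j,\qquad 
n_0(\rho,g)=\begin{cases}1+(\rho+1)S_{t-1},& g=2t-1,\\ 2S_t,& g=2t.\end{cases}$$
The classical Moore bound says that a $(\rho+1)$-regular graph of girth at least $g$ has at least $n_0(\rho,g)$ vertices. A regular graph attaining it is a *Moore graph*.

## III. Belief Propagation

Following [1], let $A=[a_{e,e'}]_{E\times E}$ be the non-backtracking matrix,
$$a_{e,e'}=\mathbf 1\{d(e')=s(e),\ e'\ne\bar e\}.$$
The messages start from $m_0^e=1$ and evolve by
$$m_k^e(H_i)=f_i(X_{s(e)})\prod_{e':\,a_{e,e'}=1}m_{k-1}^{e'}(H_i).$$
The belief of sensor $v$ in $H_i$ is proportional to $f_i(X_v)$ times the product of its incoming messages.

For admissible $G$ the matrix $A$ is irreducible, and its spectral radius satisfies $\rho\ge\bar d-1>1$, where $\bar d$ is the average degree [2], [7]. By the Perron–Frobenius theorem [11], $A$ has a positive left eigenvector $(l_e)$ for $\rho$, and every nonnegative left eigenvector is a multiple of it. The weight of sensor $v$ is
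$$o(v)=\sum_{e:\,s(e)=v}l_e .$$

Call an admissible network *primitive* if $A$ is primitive. For such a network, Theorem 4.1 of [1] states that the beliefs of all sensors converge to certainty in $H_1$ if $Y=\sum_vo(v)Z_v$ is positive, and in $H_2$ if $Y$ is negative. Let $P_{\rm err}$ be the error probability of this decision, counting $Y=0$ as an error.

For any admissible graph define
$$T=\sum_v o(v),\qquad \|o\|^2=\sum_vo(v)^2,\qquad N_2=\frac{T^2}{\|o\|^2},\qquad N_\infty=\frac{T}{\max_vo(v)}.$$
Then $1<N_\infty\le N_2\le N$. The centralized MAP test on $n$ observations uses equal weights, for which both ratios equal $n$. The next lemma therefore justifies calling them effective sample sizes.

*Lemma 3.1:* Let $G$ be primitive.

a) If $f_1,f_2$ are Gaussian with means $\pm\mu$, $\mu>0$, and unit variance, then $P_{\rm err}=Q(\mu\sqrt{N_2})$, where $Q$ is the standard normal tail.

b) $N_\infty$ is the largest real number $n$ such that $P_{\rm err}\le e^{-Cn}$ for every pair $f_1,f_2$.

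**Proof.** In case a), $Y/(2\mu)$ is Gaussian with mean $\pm\mu T$ and variance $\|o\|^2$, which gives the formula.

For b), let $w_v=o(v)/\max o\in(0,1]$, and let $u$ attain the minimum defining $C$. Markov's inequality and the concavity of $x\mapsto x^{w_v}$ give
$$P_2(Y\ge0)\le\prod_vE_2\,e^{uw_vZ_v}\le\prod_v\left(E_2\,e^{uZ_v}\right)^{w_v}=e^{-CN_\infty}.$$
The same argument with $-(1-u)$ in place of $u$ bounds $P_1(Y\le0)$.

Now let $n>N_\infty$, and fix $\lambda$ with $N_\infty-1<\lambda<n-1$. For $K>0$ put
$$\theta=\frac{1-e^{-K}}{e^{\lambda K}-e^{-K}}.$$
Take binary observations with $f_2=(\theta,1-\theta)$ and $f_1=(\theta e^{\lambda K},(1-\theta)e^{-K})$, so that $Z_v\in\{\lambda K,-K\}$. If a fixed sensor of largest weight sees $\lambda K$, then $Y/\max o\ge\lambda K-(N_\infty-1)K>0$. Hence $P_{\rm err}\ge\theta/2$, and $\theta\sim e^{-\lambda K}$ as $K\to\infty$.

On the other hand, $\theta\le e^{-\lambda K}$, and the choice $u=\lambda/(1+\lambda)$ gives $e^{-C}\le2e^{-\lambda K/(1+\lambda)}$. Since $n>1+\lambda$, we have $e^{-Cn}<P_{\rm err}$ for large $K$. □

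## IV. Main Results

A *walk* of length $j$ will mean a non-backtracking one, that is, a sequence $(e_1,\dots,e_j)$ with $a_{e_{i+1},e_i}=1$ for $i<j$. Let $W_j$ be the set of these walks. The eigenvector equation says that $\rho l_e$ is the sum of $l$ over the edges that may follow $e$. Therefore
$$o(d(e))=\rho l_e+l_{\bar e},\qquad o(s(e))=\rho l_{\bar e}+l_e, \tag{1}$$
$$\sum_{W_j:\ e_1=e}l_{e_j}=\rho^{j-1}l_e. \tag{2}$$
Put $\alpha=\sum_el_e^2$ and $\beta=\sum_el_el_{\bar e}$. Then $T=\sum_el_e$ and
$$\|o\|^2=\sum_el_e\,o(s(e))=\alpha+\rho\beta,\qquad \alpha-\beta=\tfrac12\sum_e(l_e-l_{\bar e})^2\ge0. \tag{3}$$

The girth enters through one standard fact. Two distinct walks with the same initial vertex and the same final vertex together contain a cycle, whose length is at most the sum of their lengths. One of the walks may be empty.

*Theorem 4.1:* If $G$ is admissible and has girth at least $g\ge3$, then
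$$N_2\ge n_0(\rho,g).$$
Equality holds if and only if $G$ is a Moore graph of girth $g$.

**Proof.** We first evaluate four sums over $W_j$. Equality (2) and reversal of walks give
$$\sum_{W_j}l_{\bar e_1}l_{e_j}=\rho^{j-1}\beta,\qquad 
\sum_{W_j}l_{e_1}l_{e_j}=\sum_{W_j}l_{\bar e_1}l_{\bar e_j}=\rho^{j-1}\alpha. \tag{4}$$
We claim that the fourth sum satisfies
$$\sum_{W_j}l_{e_1}l_{\bar e_j}\ge\rho^{j-1}\beta. \tag{5}$$

Give each walk the probability $l_{\bar e_1}l_{e_j}/(\rho^{j-1}\beta)$. By (2), the first edge has distribution
$$\sigma(e)=l_el_{\bar e}/\beta .$$
Reversal preserves the probability of a walk, and $\sigma(e)=\sigma(\bar e)$, so the last edge also has distribution $\sigma$. The function $\psi(e)=\log(l_e/l_{\bar e})$ changes sign under reversal and thus has mean zero under $\sigma$. The left side of (5) equals
$$\rho^{j-1}\beta\;E\exp\big(\psi(e_1)-\psi(e_j)\big),$$
and Jensen's inequality proves the claim.

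*Odd girth.* Let $g=2t-1$. The walks of lengths $0,\dots,t-1$ from a vertex $v$ end at distinct vertices, so
$$T\ge o(v)+\sum_{j=1}^{t-1}\ \sum_{W_j:\ s(e_1)=v}o(d(e_j)). \tag{6}$$
Multiply by $o(v)$ and sum over $v$. By (1), (3), (4) and (5),
$$\begin{aligned}
T^2&\ge\|o\|^2+\sum_{j=1}^{t-1}\sum_{W_j}(\rho l_{\bar e_1}+l_{e_1})(\rho l_{e_j}+l_{\bar e_j})\\
&\ge\|o\|^2+S_{t-1}\big(2\rho\alpha+(\rho^2+1)\beta\big)\\
&=n_0(\rho,g)\,\|o\|^2+S_{t-1}(\rho-1)(\alpha-\beta).
\end{aligned} \tag{7}$$

*Even girth.* Let $g=2t$ and fix $e\in E$. The walks of lengths $1,\dots,t$ whose first edge is $e$ or $\bar e$ end at distinct vertices. To see this, suppose that two of them share an endpoint. If their first edges agree, delete that edge from both. If not, delete the first edge from one of them. Either way we obtain two distinct walks with common ends and total length at most $2t-1$, which is impossible. Hence
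$$T\ge\sum_{j=1}^t\ \sum_{W_j:\ e_1\in\{e,\bar e\}}o(d(e_j)).$$
Multiply by $l_e$ and sum over $e$ to obtain
$$\begin{aligned}
T^2&\ge\sum_{j=1}^{t}\sum_{W_j}(l_{e_1}+l_{\bar e_1})(\rho l_{e_j}+l_{\bar e_j})\\
&\ge S_t(\rho+1)(\alpha+\beta)\\
&=n_0(\rho,g)\,\|o\|^2+S_t(\rho-1)(\alpha-\beta).
\end{aligned} \tag{8}$$

Since $\alpha\ge\beta$, the bound follows in both cases. Equality forces $\alpha=\beta$, so $l_e=l_{\bar e}$ for every $e$. Then (1) gives $o(s(e))=o(d(e))=(\rho+1)l_e$. By connectivity $o$ and $l$ are constant, so $G$ is $(\rho+1)$-regular and $N=N_2=n_0(\rho,g)$. Conversely, a regular graph has constant $l$, degree $\rho+1$ and $N_2=N$, so Moore graphs give equality. □

*Theorem 4.2:* If $G$ is admissible and has girth at least $g\ge3$, then with $t=\lceil g/2\rceil$,
$$N_\infty\ge1+\frac{\rho^t-1}{\rho-1}.$$

**Proof.** The girth is at least $2t-1$, so (6) holds. Apply it at a vertex $v$ of largest weight. By (1) and (2), the $j$th inner sum is at least $\rho^jo(v)$.

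The term $j=1$ can be improved. If $s(e)=v$, then $0\le o(v)-o(d(e))=(\rho-1)(l_{\bar e}-l_e)$, and so $o(d(e))\ge(\rho+1)l_e$. That term is therefore at least $(\rho+1)o(v)$, and $T\ge(1+S_t)\,o(v)$. □

By Lemma 3.1, every primitive network of girth at least $g$ thus satisfies
$$P_{\rm err}\le Q\big(\mu\sqrt{n_0(\rho,g)}\big)\ \ \text{in the Gaussian case},\qquad P_{\rm err}\le e^{-C(1+S_t)}\ \ \text{in general}.$$
As a statement about admissible graphs, Theorem 4.1 gives
$$N\ \ge\ N_2\ \ge\ n_0(\rho,g)\ \ge\ n_0(\bar d-1,g).$$
The inequality between the two outer terms is the theorem of [2].

We next show that these guarantees leave little room for improvement. The following lemma turns a small admissible graph into arbitrarily large primitive networks.

*Lemma 4.1:* Let $G_0=(V_0,E_0)$ be admissible with spectral radius $\rho_0$, and let $v_0$ be a vertex of least weight. For a prime $L>|V_0|$, form $G_L$ by attaching a ring of length $L$ that meets $G_0$ only at $v_0$. Then $G_L$ is primitive and has the same girth as $G_0$. Its spectral radius satisfies $\rho_L\ge\rho_0$ and $\rho_L\to\rho_0$. With $\delta=2/((\rho_0-1)|V_0|)$,
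$$\limsup_{L\to\infty}N_\infty(G_L)\le(1+\delta)N_\infty(G_0),\qquad \limsup_{L\to\infty}N_2(G_L)\le(1+\delta)^2N_2(G_0).$$

**Proof.** The only new cycle has length $L>|V_0|$, so the girth is unchanged. The graph $G_L$ is admissible and has two cycles of coprime lengths, so it is primitive. The matrix of $G_0$ is a principal submatrix of that of $G_L$, so $\rho_L\ge\rho_0$. Also $\rho_L$ is at most the maximum degree, which does not depend on $L$.

Normalize the eigenvector of $G_L$ by $\sum_{e\in E_0}l_e=1$. Let $e_1,\dots,e_L$ traverse the ring from $v_0$ in either direction. Then $l_{e_{i+1}}=\rho_Ll_{e_i}$ for $i<L$, and $\rho_Ll_{e_L}\le o(v_0)$ by (1). Thus
$$l_{e_i}\le o(v_0)\,\rho_0^{\,i-L-1}. \tag{9}$$
In particular $o(v_0)\le1+2\rho_0^{-L}o(v_0)$. So $o(v_0)$ stays bounded, and $l$ tends to zero on the two ring edges leaving $v_0$.

Every limit point of $(\rho_L,l|_{E_0})$ is therefore an eigenvalue and a normalized nonnegative left eigenvector for $G_0$. It must be the Perron pair. Hence $\rho_L\to\rho_0$, and the weights on $V_0$ converge to those of $G_0$, which sum to one.

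By (9), the sum of $l$ over the ring is at most $2o(v_0)/(\rho_0-1)$, and $\lim o(v_0)\le1/|V_0|$. Thus $\limsup T\le1+\delta$. Bounding $\max o$ and $\|o\|^2$ from below by their values on $V_0$ completes the proof. □

*Theorem 4.3:* Let $\gamma>1$, let $t\ge6$ be an integer, and put $h=\lfloor t/6\rfloor$ and $\varepsilon=\gamma^{-h/2}$. If $\varepsilon\le1/3$, there are primitive networks of girth $2t$, with arbitrarily many sensors, such that $\gamma^t\le\rho^t\le(1+O(\varepsilon))\gamma^t$ and
$$N_\infty\le(1+O(\varepsilon))\frac{\rho^t}{\rho-1},\qquad N_2\le(1+O(\varepsilon))\frac{(\rho+1)\rho^t}{\rho-1}.$$
The implied constants are absolute.

**Proof.** *Construction.* Put
$$q=\lceil1/\varepsilon\rceil\ge3,\qquad b=1+\lceil\gamma^t/(q-1)\rceil.$$
The graph $G_0$ has $q$ *hubs* and $b$ *blocks*. Each block has $q$ *junctions*, and every two junctions of a block are joined by a path of length $t-2h$. In each block, the $i$th junction is also joined to the $i$th hub by a path of length $h$, called an *arm*. All these paths are internally disjoint. The graph is admissible.

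*Girth.* A cycle that avoids the hubs lies in one block and passes through at least three junctions. Its length is at least $3(t-2h)\ge2t$. A cycle through a hub enters a block along an arm and can leave that block only at a different hub. Distinct hubs are at distance $t$, so this cycle also has length at least $2t$. Two hubs and two blocks give a cycle of length exactly $2t$.

*Eigenvector.* By uniqueness, $l$ is invariant under permutations of the blocks and of the indices $i$. Normalize it to equal $1$ on edges leaving a hub. Let $y$ be its value on an edge leaving a junction along the arm, and $z$ its value on the other edges leaving a junction. The value of $l$ is multiplied by $\rho$ on passing through a vertex of degree two. The remaining eigenvector equations are
$$\rho^h=(q-1)z,\qquad \rho^hy=b-1,\qquad \rho^{t-2h}z=y+(q-2)z.$$
Eliminating $y$ and $z$ yields
$$\rho^t\big(1-(q-2)\rho^{-(t-2h)}\big)=(b-1)(q-1). \tag{10}$$
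The right side lies between $\gamma^t$ and $\gamma^t+q$. Hence $\rho\ge\gamma$ and $\rho^{-h}\le\varepsilon^2$. Since $q-1<1/\varepsilon$ and $t\ge6h$, we have $(q-2)\rho^{-(t-2h)}\le\varepsilon^7$ and $b-1\ge\varepsilon\gamma^t\ge\varepsilon^{-11}$. It follows from (10) that
$$\rho^t=(1+O(\varepsilon))\gamma^t,\qquad qb=(1+O(\varepsilon))\rho^t,\qquad \rho^h\le\rho^{t-h}=O(\varepsilon)(b-1). \tag{11}$$

*Weights.* For each of the $qb$ junctions, sum $l$ over both orientations of its arm and over the $q-1$ directed paths from it to the other junctions of its block. Every edge is counted once, and each sum is geometric. This gives
$$T\le qb\,\frac{\rho^h+(b-1)+\rho^{t-h}}{\rho-1}=(1+O(\varepsilon))\frac{qb(b-1)}{\rho-1}. \tag{12}$$
A hub has weight $b$, so $N_\infty\le T/b\le(1+O(\varepsilon))\rho^t/(\rho-1)$.

On an arm directed toward its hub, $l$ takes the values $(b-1)\rho^{-i}$ for $1\le i\le h$. Hence
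$$\|o\|^2\ge\alpha\ge qb(b-1)^2\,\frac{1-\rho^{-2h}}{\rho^2-1}. \tag{13}$$
Relations (11)–(13) give the stated bound on $N_2$ for $G_0$.

Finally apply Lemma 4.1. Theorem 4.2 gives $|V_0|\ge(\rho^t-1)/(\rho-1)$, so $\delta\le2/(\rho^t-1)=O(\varepsilon)$. The networks $G_L$ have all the required properties for every sufficiently large prime $L$. □

This settles the distribution-free problem asymptotically. Let $g\ge11$ and $t=\lceil g/2\rceil$, and note that $\varepsilon\le\gamma^{-t/24}$. Over primitive networks with girth at least $g$ and $\rho\ge\gamma$, Theorems 4.2 and 4.3 give
$$\inf N_\infty=\big(1+O(\gamma^{-t/24})\big)\frac{\gamma^t}{\gamma-1}\qquad\text{as }\gamma^t\to\infty.$$
The same formula holds if the infimum is restricted to networks with more than any prescribed number of sensors.

For Gaussian observations, the networks of Theorem 4.3 satisfy
$$1\le \frac{N_2}{n_0(\rho,2t)}\le(1+O(\varepsilon))\frac{\rho+1}{2}.$$
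The ratio tends to one when $\rho\to1$ and $\rho^t\to\infty$. For fixed $t$ and large $\rho$, a gap remains between the orders $\rho^{t-1}$ and $\rho^t$. The next theorem identifies what it would take to attain the lower one.

*Theorem 4.4:* Let $t\ge2$ and $K>0$. Suppose that $G$ is admissible with girth at least $2t$, that $\rho\ge2K$, and that $N_2\le K\rho^{t-1}$. Then $G$ has a subgraph with at most $16N_2$ vertices and minimum degree at least $\rho/(128K)$. Consequently, for fixed $t$ the following are equivalent:

a) There is a sequence of primitive networks of girth at least $2t$ with $\rho\to\infty$ and $N_2=O(\rho^{t-1})$.

b) There is a sequence of graphs of girth at least $2t$ with minimum degree $D\to\infty$ and $O(D^{t-1})$ vertices.

**Proof.** By (3) and (8),
$$\rho^t\alpha\le T^2\le K\rho^{t-1}(\alpha+\rho\beta).$$
Since $\rho\ge2K$, this gives $\alpha\le2K\beta\le\rho\beta$, and hence $\|o\|^2\le2\rho\beta$.

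Put $\tau=\|o\|^2/(16T)$. Call an edge $e$ *unbalanced* if $l_e>16Kl_{\bar e}$, and *light* if $o(s(e))<\tau$. We measure sets of edges by the distribution $\sigma(e)=l_el_{\bar e}/\beta$.

The mean of $l_e/l_{\bar e}$ is $\alpha/\beta\le2K$, so the unbalanced edges have mass at most $1/8$. By (1), $l_{\bar e}\le o(s(e))/\rho$. The edges leaving $v$ therefore have mass at most $o(v)^2/(\rho\beta)\le2o(v)^2/\|o\|^2$. So the light edges have mass at most $2\tau T/\|o\|^2=1/8$.

Delete every link that has an unbalanced or light orientation. Since $\sigma$ is invariant under reversal, the remaining edges have mass at least $1/2$. They form a graph $G'$ on the vertices of weight at least $\tau$, and there are at most $T/\tau=16N_2$ such vertices.

Let $D$ be the largest minimum degree of a subgraph of $G'$. By repeatedly removing a vertex of least degree, orient the links of $G'$ so that each vertex is the source of at most $D$ of them. Each link $e$ so oriented satisfies
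$$l_el_{\bar e}\le16Kl_{\bar e}^2\le16K\,o(s(e))^2/\rho^2.$$
Summing, and counting both orientations of each link, we obtain
$$\beta/2\le32KD\|o\|^2/\rho^2\le64KD\beta/\rho.$$
Thus $D\ge\rho/(128K)$. This proves the first assertion, and with it that a) implies b).

Conversely, a component of a graph in b) with $D\ge3$ is admissible. It has $\rho\ge D-1$ and $N_2\le N=O(\rho^{t-1})$. Lemma 4.1 then yields a). □

Statement b) is equivalent to the existence, for infinitely many $n$, of $n$-vertex graphs with girth at least $2t$ and $\Omega(n^{1+1/(t-1)})$ links. This is the girth conjecture of Erdős [8]. It holds for $t=2,3,4,6$, by complete bipartite graphs, projective planes and the graphs of [4]. To our knowledge it is open for all other $t$.

We close with three examples.

*Example 4.1:* (Hubs and cliques) Taking $g=3$ in Theorem 4.2 shows that no sensor of an admissible network holds more than a fraction $1/(\rho+2)\le1/(\bar d+1)$ of the total weight, whatever its degree. Complete graphs attain this value. This is a general limit on the influence of a highly connected node, such as the one examined in [1, Example 4.1].

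A few sensors can nevertheless dominate together. The complete graph on four vertices has $\rho_0=2$, $N_2=4$ and $\delta=1/2$. Attaching a long ring as in Lemma 4.1 gives $\limsup N_2\le9$. Belief propagation finds a unique MAP estimate on the clique alone and on the ring alone, yet their union is asymptotically worth at most nine sensors. □

*Example 4.2:* (Bounded degrees) The hubs of Theorem 4.3 have large degree, but the exponent $t$ can be approached without them. Fix $\gamma>1$ and $\eta>0$. Choose an integer $\Delta\ge3$ with $\Delta\le(\Delta/\gamma^2)^{1+\eta}$. Given $t$, let $r$ be the least integer with $(\Delta/\gamma^2)^r\ge2\gamma^t$. Take two complete $\Delta$-ary trees of depth $r$, and join corresponding leaves by disjoint paths of length $t$.

Every cycle uses at least two of these paths, so the girth is at least $2t$. There are $\Delta^r$ paths of length $t+2r$ from one root to the other. Each can be followed, without backtracking, by at least $\Delta^r/2$ such paths in the opposite direction. Hence $\rho^{t+2r}\ge\Delta^r/2\ge\gamma^{t+2r}$, and $\rho\ge\gamma$.

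The graph has at most $(t+3)\Delta^r$ vertices, and the minimality of $r$ gives $\Delta^{r-1}\le(2\gamma^t)^{1+\eta}$. Lemma 4.1 now produces arbitrarily large primitive networks with degrees at most $\Delta+3$, girth at least $2t$, $\rho\ge\gamma$, and
$$N_2=O\big(t\,\gamma^{(1+\eta)t}\big).$$
Both $\Delta$ and the implied constant depend only on $\gamma$ and $\eta$. □

*Example 4.3:* (Other norms) The quantities $N_p=\big(T^p/\sum_vo(v)^p\big)^{1/(p-1)}$ interpolate between $N_2$ and $N_\infty$. Theorem 4.1 fails for every fixed $p>2$. For the graph $G_0$ in the proof of Theorem 4.3, the argument for (13) gives
$$\sum_vo(v)^p\ge\sum_el_e^p\ge qb(b-1)^p\,\frac{1-\rho^{-ph}}{\rho^p-1}.$$
Let $\gamma\to1$ with $\gamma^t\to\infty$, so that $\rho\to1$. By (11) and (12),
$$\frac{N_p}{n_0(\rho,2t)}\le\frac{1+o(1)}{2}\left(\frac{\rho^p-1}{\rho-1}\right)^{1/(p-1)}\longrightarrow\frac{p^{1/(p-1)}}{2}<1.$$
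Thus $p=2$ is the largest exponent for which the Moore bound holds on all admissible graphs. □

## V. Conclusion

For binary tests with identical sensors on primitive bidirectional networks, the girth and the message growth rate guarantee that the consensus of belief propagation is worth on the order of $\rho^{g/2}$ observations, for fixed $\rho$. The number of sensors adds nothing to this guarantee. For arbitrary observation models we obtained the sharp leading constant when $g\ge11$ and $\rho^{g}\to\infty$.

For Gaussian observations the guarantee is the exact Moore bound. We have not determined the best Gaussian constant for fixed $\rho$. At large even girth, the worst case lies between $1$ and $(\rho+1)/2+o(1)$ times the Moore bound. At fixed even girth and growing $\rho$, attaining the order of the bound is equivalent to the girth conjecture for infinitely many orders.
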